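\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Exact Sample Cost of a Test Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many data points are needed to do the work of a training set of size $p$ and an independent test set of size $k$. Given a learner, a procedure must return a predictor whose expected risk is no worse than the learner's, and an estimate of that predictor's risk whose mean squared error is no worse than the test set's. We prove that $m$ points suffice for every learner if and only if $\binom{m}{d+1}\ge k\binom{p}{d}$ for all $0\le d\le p$. The least such $m$ always exceeds $p+k/e$, and it is $p+(1+o(1))k/e$ when $1\ll k\ll p$. Averaging over all splits attains the threshold. The new part is the converse, which holds for every way of choosing the predictor and every way of estimating its risk. The same asymptotic cost holds in binary classification. We also solve the problem exactly for Gaussian least squares, where a test set can cost $(8/27+o(1))k$ points.
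\end{abstract}

\section{Introduction}

Anyone who fits a model wants two things from the data: a good predictor, and an accurate statement of how good it is. The hold-out pays for these separately, with $p$ training points and $k$ test points. Blum, Kalai and Langford \cite{BKL} showed that it can be beaten with no stability assumption on the learner, since a random mixture of the cross-validated models has the same expected risk and its risk can be estimated more accurately. How far the hold-out can be beaten is now known for cross-validation \cite{Du}, but to our knowledge the question has remained open for procedures in general. This paper answers it exactly, for all $p$ and $k$.

A \emph{problem} consists of inputs $x$, labels $y$, actions, and a loss with values in $[0,1]$. A \emph{predictor} $h$ assigns to each input a distribution over actions, and $\ell(h,z)$ is its loss at the point $z=(x,y)$, averaged over that distribution. Points are drawn independently from an unknown law $P$, and the risk of $h$ is $L(h)=E_z\,\ell(h,z)$. A \emph{learner} $A$ maps a sample $S$ of $p$ points and a random seed to a predictor. Put
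\[
R=E\,L(A(S)),\qquad V=E\,\Var_z\,\ell(A(S),z).
\]
A test set of $k$ points estimates $L(A(S))$ with mean squared error $V/k$. A \emph{procedure} is any measurable map from $m$ points and a random seed to a predictor $h$ and a number $\hat L$. It may be designed for the given problem and learner, it need not run the learner, and its computation is unlimited. It \emph{replaces} the $(p,k)$ split if, for every $P$,
\begin{equation}\label{eq:replace}
E\,L(h)\le R\qquad\text{and}\qquad E\big(\hat L-L(h)\big)^2\le V/k .
\end{equation}
We prove the following.

\medskip
\noindent{\bf Theorem 9.} {\it Let $m,p,k$ be positive integers. The $(p,k)$ split can be replaced on $m$ points, for every problem and every learner, if and only if
\[
k\le k^*(m,p):=\min_{0\le d\le p}\binom{m}{d+1}\Big/\binom{p}{d}.
\]
If $k>k^*(m,p)$, replacement already fails for a deterministic learner on a finite multi-label problem with the Hamming loss.}
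\medskip

For example, a split into $800$ training points and $200$ test points can always be replaced on $878$ points, and not always on $877$. In general a test set costs more than $k/e$ extra points, however large the training set is, and this is asymptotically the exact cost when $1\ll k\ll p$ (Corollary~\ref{cor:asym}). Theorem~\ref{thm:binary} gives the same threshold for binary classification, up to $O(\sqrt k)$. Theorem~\ref{thm:ls} finds the exact threshold for Gaussian least squares.

The converse comes from counting degrees of freedom. A model with $d$ coefficients needs $d$ points before it can predict and one more before it can be checked. We build a problem out of many rarely observed tasks of this kind, an unknown fraction of which follow the model. A good predictor must then rely on fits that it cannot check. It can learn how often they are right only from the few tasks that were seen $d+1$ times.

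The closest earlier work concerns cross-validation. Nachum, Urbanke and Weinberger \cite{NUW1,NUW2} prove lower bounds on its mean squared error and show that this can have the same order as the error of a single fold. Pintelas \cite{Pintelas} finds the sharp worst-case variance of $K$-fold cross-validation. Du, Liu, Li and Guo \cite{Du} find it for any number of repetitions. With many repetitions and large folds, their worst-case ratio to the error of the hold-out is
\[
(1-1/K)^{K-1},
\]
which tends to $1/e$. When $m-p$ divides $m$, the sufficiency half of Theorem~\ref{thm:main} is their bound with infinitely many repetitions, and we claim no novelty for that half. An example on which cross-validation is inaccurate does not limit other procedures, however. In the majority example of \cite{NUW1}, for instance, the labels are fair coins and the report $1/2$ is exact. These results therefore leave open even whether $o(k)$ extra points could always do the work of $k$ test points.

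Lower bounds that cover all estimators are of a different kind. Gastpar, Nachum, Shafer and Weinberger \cite{GNSW1,GNSW2} show that learning a class well can rule out estimating one's own error to constant accuracy. They do not determine how many further points a given accuracy requires. Like them, we use linear functions over finite fields and the posterior variance of the risk. The threshold property of random polynomials that we need is the one behind Shamir's secret sharing \cite{Shamir}. Luo and Barber \cite{LB} prove limits for black-box tests about a different target, the expected risk $R$. For Gaussian models, the estimation of a realized loss is classical \cite{Johnstone,Rukhin,Leeb}. Dubbs \cite{Dubbs} reduces the mean squared deviation of a hold-out estimate in linear regression to expected traces of inverse Wishart matrices, and we use the same reduction in Theorem~\ref{thm:ls}. The constant $8/27$ appears in \cite{Pintelas} in the variance of cross-validated least squares. We show that no procedure avoids it.

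\section{Preliminaries}

We start with two known facts.

\begin{prop}[Hoeffding decomposition \cite{Hoeffding,ES}]\label{prop:hoeffding}
A square-integrable function $\zeta$ of i.i.d.\ points $z_1,\dots,z_{p+1}$ is a sum $\sum_{J\subseteq\{1,\dots,p+1\}}\zeta_J$, where $\zeta_J$ depends only on the points indexed by $J$ and has mean zero in each of them. Moreover $E\zeta^2=\sum_JE\zeta_J^2$. If $\zeta$ has mean zero in $z_{p+1}$, then $\zeta_J=0$ unless $p+1\in J$.
\end{prop}

\begin{prop}[Inverse Wishart moments \cite{Rosen}]\label{prop:wishart}
Let $X$ be an $m\times n$ matrix of independent standard normals, with $\nu=m-n\ge4$, and let $\Omega=(X^\top X)^{-1}$. Then
\[
E\tr\Omega=\frac{n}{\nu-1},\qquad
E\tr(\Omega^2)=\frac{n(m-1)}{\nu(\nu-1)(\nu-3)},\qquad
E(\tr\Omega)^2=\frac{n^2(\nu-2)+2n}{\nu(\nu-1)(\nu-3)}.
\]
In particular,
\begin{equation}\label{eq:second}
E\Big((1+\tr\Omega)^2+2\tr(\Omega^2)\Big)=\frac{(m-1)(m-3)}{(\nu-1)(\nu-3)} .
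\end{equation}
\end{prop}

Throughout, we write $k^*=k^*(m,p)$ and
\[
j=m-p,\qquad k_d=\binom{m}{d+1}\Big/\binom pd,\qquad \rho_d=\binom md\Big/\binom pd .
\]
Note that $k^*$ is nondecreasing in $m$, and that $k^*=0$ when $m\le p$.

\begin{lem}\label{lem:kstar}
Let $j\ge1$ and $d=\lfloor p/j\rfloor$. Then $k^*=k_d<ej$. If $j\ge2$, then $\rho_d\le4$. If $j\to\infty$ and $p/j\to\infty$, then $k^*/j\to e$.
\end{lem}

\begin{proof}
For $0\le i<p$,
\[
\frac{k_{i+1}}{k_i}=\frac{(m-i-1)(i+1)}{(i+2)(p-i)},
\]
which is at least $1$ exactly when $j(i+1)>p$. Hence $k^*=k_d$. Next,
\[
k_d=\frac{m-d}{d+1}\,\rho_d,\qquad \rho_d=\prod_{i=1}^{j}\Big(1-\frac{d}{p+i}\Big)^{-1}.
\]
For $j\ge2$ this gives $\rho_d\le(1-1/j)^{-j}\le4$. In the stated limit, $d/(p+i)=(1+o(1))/j$ uniformly in $i$, so $\rho_d\to e$, while $(m-d)/(d+1)=(1+o(1))j$.

For the strict bound, hold $j$ and $d$ fixed and let $a(q)=\binom{q+j}{d+1}/\binom qd$ for integers $q\ge jd$. Then
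\[
\frac{a(q+1)}{a(q)}=1+\frac{q+1-jd}{(q+j-d)(q+1)}>1 .
\]
With $r=d+1$ we have $jd\le p<jr$, and therefore
\[
k_d=a(p)\le a(jr)=\frac{j(r+1)}{r}\prod_{i=0}^{r-2}\frac{j(r+1)-1-i}{jr-i}\le j\Big(1+\frac1r\Big)^r<ej. \qedhere
\]
\end{proof}

The next lemma is the bound of \cite{Du} for infinitely many repetitions, stated for all $m>p$. We include a short proof.

\begin{lem}\label{lem:upper}
Let $m>p$, and use one seed for all runs of $A$. Let $h$ be the uniform mixture of the predictors $A(z_{i_1},\dots,z_{i_p})$ over ordered $p$-tuples of distinct indices. Let $\hat L$ be the average of $\ell(A(z_{i_1},\dots,z_{i_p}),z_{i_{p+1}})$ over ordered $(p+1)$-tuples of distinct indices. Then $E\,L(h)=R$ and $E(\hat L-L(h))^2\le V/k^*$.
\end{lem}

\begin{proof}
We may condition on the seed. Risk is linear under mixing, so $E\,L(h)=R$. For the same reason, $\hat L-L(h)$ is the average over ordered $(p+1)$-tuples of
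\[
\zeta(z_1,\dots,z_{p+1})=\ell(A(z_1,\dots,z_p),z_{p+1})-L(A(z_1,\dots,z_p)).
\]
This function has mean zero in $z_{p+1}$, and $E\zeta^2=V$. Apply Proposition~\ref{prop:hoeffding}, and let $U_J$ be the corresponding average of $\zeta_J$. Components evaluated on different sets of sample points are uncorrelated. Thus $EU_J^2\le E\zeta_J^2/\binom{m}{|J|}$, and $U_J$ is uncorrelated with $U_{J'}$ when $|J|\ne|J'|$. There are $\binom pd$ sets of size $d+1$ that contain $p+1$. By the Cauchy--Schwarz inequality,
\[
E\big(\hat L-L(h)\big)^2=\sum_{d=0}^pE\Big(\sum_{|J|=d+1}U_J\Big)^2\le\sum_{d=0}^p\frac1{k_d}\sum_{|J|=d+1}E\zeta_J^2\le\frac V{k^*}. \qedhere
\]
\end{proof}

The converse rests on the following inequality. It says that a quantity whose mean comes mostly from a multiple of an unknown proportion $\theta$ is hard to estimate, even when the multiple is chosen after seeing the data. We write $\|Y\|_2=(EY^2)^{1/2}$.

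\begin{lem}\label{lem:bayes}
Let $b\ge2$, let $\theta\sim{\rm Beta}(1,b)$, and let $\cF$ be a $\sigma$-field. Let $T\ge T_1\ge0$, $D\ge0$, $G_0$ and $W$ be bounded and $\cF$-measurable, with $(T,D)$ independent of $\theta$. Suppose that $\theta\sim{\rm Beta}(1+T_1,\,b+T-T_1)$ given $\cF$. Let $G$ be a bounded random variable with
\[
E(G\mid\cF,\theta)=G_0+W\theta+\psi(\theta),
\]
where the $\cF$-measurable function $\psi$ satisfies $\psi(0)=0$ and $|\psi(\theta)-\psi(\theta')|\le D|\theta^2-\theta'^2|$ on $[0,1]$. Then every $\cF$-measurable $\hat G$ satisfies
\begin{equation}\label{eq:bayes}
\|\hat G-G\|_2\ge\Big(EG-EG_0-\frac{2ED}{b^2}\Big)\sqrt{\frac{b-1}{b+2+ET}}-\sqrt{\frac{48}{b^3}\,E\frac{D^2}{b+T}} .
\end{equation}
\end{lem}

\begin{proof}
We have $E(\hat G-G)^2\ge E\Var(G\mid\cF)\ge E\Var(W\theta+\psi(\theta)\mid\cF)$. The triangle inequality gives
\begin{equation}\label{eq:triangle}
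\|\hat G-G\|_2\ge\sqrt{E\big(W^2\Var(\theta\mid\cF)\big)}-\sqrt{E\Var(\psi(\theta)\mid\cF)} .
\end{equation}
Put $a=1+T_1$, $s=b+T+1$ and $\mu=a/s=E(\theta\mid\cF)$, so that $\Var(\theta\mid\cF)=\mu(1-\mu)/(s+1)$.

For the first term of \eqref{eq:triangle}, the Cauchy--Schwarz inequality gives
\[
\big(E(W\mu)\big)^2\le E\big(W^2\Var(\theta\mid\cF)\big)\cdot E\frac{(s+1)\mu}{1-\mu}.
\]
By the conditional Jensen inequality and the independence of $T$ and $\theta$,
\[
E\frac{(s+1)\mu}{1-\mu}\le E\frac{(s+1)\theta}{1-\theta}=\frac{b+2+ET}{b-1}.
\]
Also $E(W\mu)=E(W\theta)\ge EG-EG_0-ED\cdot E\theta^2$, and $E\theta^2\le2/b^2$.

For the second term, a variance is half the mean squared difference of two independent copies. Hence $\Var(\psi(\theta)\mid\cF)\le D^2\Var(\theta^2\mid\cF)$. The moments of the beta law give
\[
\Var(\theta^2\mid\cF)\le\frac{a(a+1)(a+2)(a+3)-a^2(a+1)^2}{s^2(s+1)^2}\le\frac{4a(a+1)(a+2)}{s^2(s+1)^2}\le\frac8s\,E(\theta^3\mid\cF).
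\]
Multiply by $D^2$ and take expectations, using independence and $E\theta^3\le6/b^3$.
\end{proof}

We now define the two hard problems. Fix $m\ge p$, an integer $0\le d\le p$, and a real number $\gamma>0$. Let $b$ be a large integer, let
\[
M=\Big\lceil\gamma\, b^{d+2}\Big/\binom pd\Big\rceil,
\]
and let $\F$ be a field of prime order $Q\ge M^4$. All limits in this construction are taken as $b\to\infty$, with $m,p,d,\gamma$ fixed.

There are $M$ \emph{tasks}, described by functions $f_1,\dots,f_M:\F\to\F$. A point is drawn from the law $P_f$ by making three independent choices. First, $u$ is uniform on $\F$. Second, each task is \emph{present} independently with probability $1/b$, and $I$ is the set of present tasks. Third, labels $y_1,\dots,y_M$ are drawn as described below. The input is
\[
x=\big(u,\ I,\ (v_t)_{t\in I}\big),\qquad v_t=y_t+f_t(u).
\]
\begin{itemize}
\item In the \emph{multi-label problem}, $y=(y_1,\dots,y_M)$ is uniform on $\F^M$. The \emph{gain} of an action $\hat y\in\F^M$ is the number of $t$ with $\hat y_t=y_t$. The Hamming loss is $1-{\rm gain}/M$.
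\item In the \emph{binary problem}, all the $y_t$ equal one uniform sign $y\in\{-1,1\}$. The gain of an action $\hat y\in\{-1,1\}$ is the real number $y\hat y$. The $0$--$1$ loss is $(1-{\rm gain})/2$.
\end{itemize}
Let $g(h,z)$ be the gain of $h$ at $z$, averaged over its action, and let $G(h)=E_z\,g(h,z)$ under $P_f$.

We put a prior on $f$. Draw $\theta\sim{\rm Beta}(1,b)$, and then independent ${\rm Bernoulli}(\theta)$ variables $\xi_1,\dots,\xi_M$. Given these, the $f_t$ are independent. If $\xi_t=1$, then $f_t$ is a uniformly random polynomial of degree less than $d$, which means the zero polynomial when $d=0$. If $\xi_t=0$, then $f_t$ is a uniformly random function. In these two problems, $E$ includes the average over this prior.

A labeled point reveals $f_t(u)$ for each $t\in I$. For a sample of $m$ points, let $c_t$ be the number of distinct arguments at which $f_t$ is revealed. Call task $t$ \emph{saturated} if $c_t=d$ and \emph{checked} if $c_t>d$. Let $C$ be the number of saturated tasks, $T$ the number of checked tasks, and $T_1$ the number of checked tasks with $\xi_t=1$. Let $\cF$ be generated by the sample, the seed of the procedure, and the $\xi_t$ of the checked tasks. The output of any procedure is $\cF$-measurable.

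\begin{lem}\label{lem:posterior}
Let $h$ be the predictor returned by any procedure on $m$ points. Then $G=G(h)$ satisfies the hypotheses of Lemma~\ref{lem:bayes}, with
\[
|G_0|\le\frac{T_1}b+\frac{M(m+1)}Q .
\]
One can take $D=0$ in the multi-label problem and $D=2C^2/b^2$ in the binary problem.
\end{lem}

\begin{proof}
The seed and the values of $(u,I,y)$ at the sample points are independent of $(\theta,\xi,f)$. They determine the $c_t$, so $(T,C)$ is independent of $\theta$. Condition on them. What remains of the sample is the list of revealed values.

At $d$ or fewer distinct arguments, the values of a uniformly random polynomial of degree less than $d$ are independent and uniform, just as those of a uniformly random function are. So the revealed values of an unchecked task are independent of $\xi_t$. Those of a checked task depend on $\theta$ only through $\xi_t$. The likelihood of $\theta$ is therefore proportional to $\theta^{T_1}(1-\theta)^{T-T_1}$, which gives the required beta law. Moreover, given $\cF$ and $\theta$, the $\xi_t$ of the unchecked tasks are still independent ${\rm Bernoulli}(\theta)$.

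Now condition on $\cF$, $\theta$ and $\xi$. The $f_t$ are independent. At an argument $u$ where $f_t$ has not been revealed, $f_t(u)$ is determined by interpolation if $\xi_t=1$ and $c_t\ge d$, and is uniform otherwise. The quantity $E(G\mid\cF,\theta,\xi)$ is the expected gain of $h$ at one fresh point, which involves each $f_t$ at only one argument. It is thus an $\cF$-measurable function $\Phi$ of the $\xi_t$ of the saturated tasks alone. Averaging $\Phi$ over independent ${\rm Bernoulli}(\theta)$ values gives a polynomial $\phi(\theta)=E(G\mid\cF,\theta)$. Put
\[
G_0=\phi(0),\qquad W=\phi'(0),\qquad \psi(\theta)=\phi(\theta)-G_0-W\theta .
\]
Here $G_0$ is the value of $\Phi$ when every saturated task has $\xi_t=0$. Call the argument $u$ of the fresh point \emph{new} if it does not occur in the sample. It fails to be new with probability at most $m/Q$.

In the multi-label problem, $(v_t)_{t\in I}$ is uniform whatever $f$ is, so the fresh input $x$ is independent of $f$. Given $x$, the label $y_t$ equals $v_t-f_t(u)$ if $t\in I$ and is uniform otherwise. Hence $\Phi$ is a sum of functions of one $\xi_t$ each, and $\psi=0$. When every saturated task has $\xi_t=0$ and $u$ is new, $y_t$ is uniform given $x$ unless $t$ is present and is one of the $T_1$ checked tasks with $\xi_t=1$. This gives $0\le G_0\le T_1/b+M/Q+Mm/Q$.

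In the binary problem, suppose that every saturated task has $\xi_t=0$, that $u$ is new, and that none of those $T_1$ tasks is present. Then $(v_t)_{t\in I}$ is uniform and independent of $y$, so the gain has conditional mean zero. This gives $|G_0|\le T_1/b+m/Q$. Given $I$, the law of the fresh point does not depend on $\xi_t$ for $t\notin I$. Since $|g|\le1$, the mixed second difference of $\Phi$ in two tasks $t\ne t'$ is at most $4\Pr(t,t'\in I)=4/b^2$ in absolute value. The derivative $\phi''$ is the sum of the expected mixed differences over ordered pairs of saturated tasks. So $|\phi''|\le4C^2/b^2=2D$ and $|\psi'(\theta)|\le2D\theta$, and integration gives the condition on $\psi$.
\end{proof}

\begin{lem}\label{lem:counts}
As $b\to\infty$, we have $T/b\to\gamma k_d$ in $L^1$ and $C/b^2\to\gamma\rho_d$ in $L^4$. Also $E|G_0|\to0$, uniformly over procedures.
\end{lem}

\begin{proof}
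Let $T'$ and $C'$ count the tasks that are present in more than $d$, and in exactly $d$, of the $m$ points. They are binomial with $M$ trials and success probabilities
\[
\Big(\binom m{d+1}+o(1)\Big)b^{-d-1}\qquad\text{and}\qquad\Big(\binom md+o(1)\Big)b^{-d}.
\]
So $ET'/b\to\gamma k_d$ and $EC'/b^2\to\gamma\rho_d$. A binomial variable with mean $\lambda$ has variance at most $\lambda$ and fourth central moment at most $\lambda+3\lambda^2$, so the first two claims hold for $T'$ and $C'$. These counts differ from $T$ and $C$ only if two sample points have the same $u$. That has probability at most $m^2/M^4$, and the differences are at most $M$, so they are bounded in $L^4$. Finally, $ET_1=ET/(b+1)$ is bounded, and Lemma~\ref{lem:posterior} gives the last claim.
\end{proof}

It remains to define the learner. Given $p$ training points, call a task \emph{fitted} if $f_t$ is revealed by them at exactly $d$ distinct arguments, and let $\hat f_t$ be the interpolating polynomial of degree less than $d$. At a fresh input, each task that is present and fitted \emph{proposes} the label $v_t-\hat f_t(u)$. In the multi-label problem, $A$ predicts the proposal for each such task and $0$ for every other task. In the binary problem, $A$ predicts the first proposal that lies in $\{-1,1\}$, and tosses a fair coin if there is none.

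\begin{lem}\label{lem:learner}
In both problems, $\limsup E\Var_z\,g(A(S),z)\le\gamma$. In the multi-label problem, $EG(A(S))\to\gamma$. In the binary problem, $\liminf EG(A(S))\ge\gamma-\gamma^2$, and this last bound still holds if the coin is replaced by the constant prediction $1$.
\end{lem}

\begin{proof}
Let $N$ be the number of fitted tasks with $\xi_t=1$ that are present at the fresh point. Their proposals are correct. Suppose that $u$ does not occur in the training set. In the multi-label problem, each of the other predicted labels is then correct with probability $1/Q$. In the binary problem, each of the other proposals lies in $\{-1,1\}$ with probability $2/Q$. So outside an event of probability at most $(p+2M)/Q$, the gain $g(A(S),z)$ equals $N$ in the multi-label problem and $\min(N,1)$ in the binary problem. Since $M^2(p+2M)/Q\to0$, these approximations hold up to $o(1)$ in $L^2$.

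Define $N'$ like $N$, with ``fitted'' replaced by ``present in exactly $d$ training points.'' Then $E(N-N')^2\le M^2p^2/Q\to0$. Given $\theta$, we have $N'\sim\Bin(M,\theta\pi/b)$, where $\pi=\Pr(\Bin(p,1/b)=d)$ and $M\pi/b^2\to\gamma$. Since $bE\theta\to1$ and $b^2E\theta^2\to2$,
\[
EN\to\gamma,\qquad E\big(N(N-1)\big)\to2\gamma^2 .
\]
The claims about the mean gain follow, using $\min(N,1)\ge N-N(N-1)/2$. Replacing the coin by $1$ adds $y\mathbf 1\{N=0\}$ to the gain outside the exceptional event. This has mean zero, because $y$ is independent of $N$.

For the variance in the multi-label problem, $N$ is binomial given $(S,f,\xi)$, so its conditional variance is at most its conditional mean. In the binary problem, the expected variance is at most $E\,g(A(S),z)^2\le EN+o(1)$.
\end{proof}

\section{Main Results}

\begin{thm}\label{thm:main}
Let $m,p,k$ be positive integers. The $(p,k)$ split can be replaced on $m$ points, for every problem and every learner, if and only if
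\[
k\le k^*(m,p)=\min_{0\le d\le p}\binom{m}{d+1}\Big/\binom{p}{d}.
\]
If $k>k^*(m,p)$, replacement already fails for a deterministic learner on a finite multi-label problem with the Hamming loss.
\end{thm}

\begin{proof}
If $k\le k^*$, then $m>p$, and the procedure of Lemma~\ref{lem:upper} satisfies \eqref{eq:replace}.

Now let $k>k^*$. A procedure may ignore points and $k^*(p,p)=0$, so we may assume $m\ge p$. Choose $d$ with $k_d=k^*$, and choose $\gamma$ so large that $k^*+1/\gamma<k$. Suppose that for every large $b$ some procedure on $m$ points replaces the split for the multi-label problem and its learner. Put $G=G(h)$ and $\hat G=M(1-\hat L)$. Rewrite \eqref{eq:replace} in terms of gains, apply it to each $P_f$, and average over the prior. By Lemma~\ref{lem:learner},
\[
\liminf EG\ge\gamma,\qquad \limsup E(\hat G-G)^2\le\frac\gamma k .
\]
By Lemma~\ref{lem:posterior}, inequality \eqref{eq:bayes} applies with $D=0$. By Lemma~\ref{lem:counts}, $EG_0\to0$ and $ET/b\to\gamma k^*$. Therefore
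\[
\liminf E(\hat G-G)^2\ge\frac{\gamma^2}{1+\gamma k^*}=\frac{\gamma}{k^*+1/\gamma}>\frac\gamma k ,
\]
a contradiction. So for some $b$ no procedure replaces the split.
\end{proof}

\begin{cor}\label{cor:asym}
Let $m^*(p,k)$ be the least number of points on which the $(p,k)$ split can always be replaced. Then $m^*>p+k/e$ for all $p$ and $k$. Moreover,
\begin{align*}
m^*&=p+(1+o(1))\,k/e&&\text{if }k\to\infty\text{ and }k/p\to0,\\
m^*&=(1+o(1))\,p\max_{r=1,2,\dots}(r\kappa)^{1/r}&&\text{if }p\to\infty\text{ and }k/p\to\kappa\in(0,\infty),\\
m^*&=k&&\text{if }k>2p .
\end{align*}
\end{cor}

\begin{proof}
The inequality and the first formula follow from Theorem~\ref{thm:main} and Lemma~\ref{lem:kstar}. For the second formula, let $m/p\to\lambda>1$. The minimizing $d$ stays bounded, and $k_d/p\to\lambda^{d+1}/(d+1)$ for each fixed $d$. So $k^*/p\to\min_r\lambda^r/r$. This limit is above $\kappa$ when $\lambda>\max_r(r\kappa)^{1/r}$ and below $\kappa$ when $1<\lambda<\max_r(r\kappa)^{1/r}$. For the third formula, $k^*\le k_0=m$ always, with equality when $m>2p$ by Lemma~\ref{lem:kstar}.
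\end{proof}

Many labels are needed only to get the exact integer threshold. Part (a) of the next theorem shows that both asymptotic formulas of Corollary~\ref{cor:asym} hold within binary classification. Part (b) drops the comparison with $V$ and allows the predictor to be worse than the learner's by a constant. It shows that root mean squared error $\varepsilon$ still takes $\Omega(\varepsilon^{-2})$ points beyond the training set, for small $\varepsilon$ and every $p$.

\begin{thm}\label{thm:binary}
Consider binary classification with the $0$--$1$ loss, and let $m\ge p+2$.
\begin{enumerate}
\item[(a)] If the $(p,k)$ split can be replaced on $m$ points for every finite input space and every learner, then $k^*(m,p)\ge k-50\sqrt k$.
\item[(b)] For an absolute constant $c>0$, there is a deterministic learner on a finite input space with the following property. Every procedure on $m$ points that has $E\,L(h)\le R+c$ for all $P$ has $E(\hat L-L(h))^2\ge c/(m-p)$ for some $P$.
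\end{enumerate}
\end{thm}

\begin{proof}
Use the binary problem with $d=\lfloor p/j\rfloor$, so that $k_d=k^*$ and $\rho_d\le4$. For each $b$, take any procedure with $E\,L(h)\le R+\eta$ for all $P$, where $\eta\ge0$ is fixed. Put $G=G(h)$ and $\hat G=1-2\hat L$. Lemma~\ref{lem:learner} gives $\liminf EG\ge\gamma-\gamma^2-2\eta$. With $D=2C^2/b^2$, Lemma~\ref{lem:counts} gives
\[
\frac{2ED}{b^2}\to4\gamma^2\rho_d^2,\qquad
\frac{48}{b^3}\,E\frac{D^2}{b+T}=192\,E\frac{(C/b^2)^4}{1+T/b}\to\frac{192\,\gamma^4\rho_d^4}{1+\gamma k^*}.
\]
Since $1+(4+\sqrt{192})\rho_d^2\le289$, inequality \eqref{eq:bayes} yields
\begin{equation}\label{eq:binary}
\liminf\|\hat G-G\|_2\ge\frac{\gamma(1-289\gamma)-2\eta}{\sqrt{1+\gamma k^*}} .
\end{equation}

For (a), we may assume $k>2500$, since otherwise there is nothing to prove. Take $\eta=0$ and $\gamma=1/(25\sqrt k)$, so that $289\gamma<1$. Procedures that replace the split have $\limsup\|\hat G-G\|_2^2\le\gamma/k$ by Lemma~\ref{lem:learner}. Comparing this with \eqref{eq:binary},
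\[
k^*\ge k(1-289\gamma)^2-\frac1\gamma\ge k-\frac{578}{25}\sqrt k-25\sqrt k\ge k-50\sqrt k .
\]

For (b), use the learner that predicts $1$ in place of the coin. Take $\gamma=1/578$ and $\eta=c=\gamma^2/65$. The numerator in \eqref{eq:binary} is at least $\gamma/4$, and $1+\gamma k^*\le1+\gamma ej\le j$. Hence
\[
\liminf E\big(\hat L-L(h)\big)^2\ge\frac{\gamma^2}{64j}>\frac cj
\]
for every such sequence of procedures. If the claimed property failed for every $b$, we could choose a sequence that violates this.
\end{proof}

A cost of the same order appears for ordinary least squares. Here the loss is the unbounded squared loss, and $P$ ranges only over the Gaussian linear model.

\begin{thm}\label{thm:ls}
Let $x\sim N(0,I_n)$ and $y=x^\top\beta+\sigma\epsilon$, where $\epsilon\sim N(0,1)$ is independent of $x$, and $\beta\in\mathbb R^n$ and $\sigma>0$ are unknown. For $m\ge n+4$,
\begin{equation}\label{eq:minimax}
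\inf_{(h,\hat L)}\ \sup_{\beta,\sigma}\ \frac{E\big(\hat L-L(h)\big)^2}{\sigma^4}=\frac{2(m-1)(m+n-3)}{(m-n+2)(m-n-1)(m-n-3)},
\end{equation}
where the infimum is over all procedures on $m$ points. If $A$ is least squares and $m\ge p\ge n+4$, the $(p,k)$ split can be replaced on $m$ points in this model if and only if
\begin{equation}\label{eq:lsk}
k\le\frac{(p-1)(p-3)}{(p-n-1)(p-n-3)}\cdot\frac{(m-n+2)(m-n-1)(m-n-3)}{(m-1)(m+n-3)} .
\end{equation}
If $k\to\infty$, $k/p\to0$ and $n=p-\lceil16k/27\rceil$, the least such $m$ is $p+(8/27+o(1))k$.
\end{thm}

\begin{proof}
Let $X$ be the design matrix, with $\Omega$ and $\nu$ as in Proposition~\ref{prop:wishart}. Let $\hat\beta$ be the least squares estimate, and put $\delta=\hat\beta-\beta$. Given $X$, the vector $\delta$ is $N(0,\sigma^2\Omega)$. It is independent of the residual vector, whose squared length RSS has law $\sigma^2\chi^2_\nu$.

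For the upper bound, return $h(x)=x^\top\hat\beta$ and $\hat L=(1+\tr\Omega)\,{\rm RSS}/(\nu+2)$. Since $L(h)=\sigma^2+\|\delta\|^2$,
\[
\hat L-L(h)=(1+\tr\Omega)\Big(\frac{\rm RSS}{\nu+2}-\sigma^2\Big)-\big(\|\delta\|^2-\sigma^2\tr\Omega\big).
\]
Given $X$, the two terms are independent and the second has mean zero. The mean squared error divided by $\sigma^4$ is therefore
\begin{equation}\label{eq:traces}
\frac2{\nu+2}\,E(1+\tr\Omega)^2+2E\tr(\Omega^2)
=\frac2{\nu+2}\cdot\frac{(m-1)(m-3)+n(m-1)}{(\nu-1)(\nu-3)},
\end{equation}
by Proposition~\ref{prop:wishart}. This is the right side of \eqref{eq:minimax}.

For the lower bound, give $\tau=\sigma^{-2}$ a gamma prior with shape $a>0$ and rate $1$, and independently let $\beta\sim N(0,s^2I_n)$. Let $\cG$ be generated by $X$, the residual vector and the seed. Given $\cG$, the variable $\tau$ is gamma with shape $a+\nu/2$, and $\sqrt\tau\,\delta\sim N(0,\Omega)$ is independent of $\tau$. The output of the procedure is determined by $\cG$ and $\hat\beta$.

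We may assume that $h$ has finite risk. Its prediction $\hat y$, which may be nonlinear or randomized, then satisfies
\[
L(h)=\sigma^2+\|\beta\|^2-2\beta^\top E(x\hat y\mid h)+E(\hat y^2\mid h).
\]
Substituting $\beta=\hat\beta-\delta$ shows that $\tau(\hat L-L(h))$ has the form
\[
Z(\lambda_0,\lambda)=\lambda_0\tau+\tau\lambda^\top\delta-1-\tau\|\delta\|^2,
\]
where $\lambda_0\in\mathbb R$ and $\lambda\in\mathbb R^n$ are determined by $\cG$ and $\hat\beta$. Let $\omega$ be the standard normal density on $\mathbb R^n$. Since $\beta$ is independent of $(\cG,\tau,\delta)$, the conditional density of $w=\hat\beta/s$ given these is $\omega(w-\delta/s)$. The supremum in \eqref{eq:minimax} is thus at least
\[
E\int_{\mathbb R^n}\min_{\lambda_0,\lambda}E\Big(\omega(w-\delta/s)\,Z(\lambda_0,\lambda)^2\,\Big|\,\cG\Big)\,dw .
\]
The inner expectation is a quadratic polynomial in $(\lambda_0,\lambda)$. As $s\to\infty$, dominated convergence shows that its coefficients tend to those of $\omega(w)E(Z^2\mid\cG)$. The quadratic part of this limit is positive definite, so the minima converge too. By Fatou's lemma, the supremum is at least $E\min_{\lambda_0,\lambda}E(Z^2\mid\cG)$.

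The term $\tau\lambda^\top\delta$ is odd in $\delta$ and the rest of $Z$ is even, so $\lambda=0$ is optimal. Given $\cG$, the variable $\tau\|\delta\|^2$ is independent of $\tau$, with mean $\tr\Omega$ and variance $2\tr(\Omega^2)$. Minimizing over $\lambda_0$ gives
\[
\min_{\lambda_0,\lambda}E(Z^2\mid\cG)=\frac{(1+\tr\Omega)^2}{a+\nu/2+1}+2\tr(\Omega^2).
\]
Taking expectations and letting $a\to0$ recovers \eqref{eq:traces}. This proves \eqref{eq:minimax}.

The residual of a linear predictor at a fresh point is a centered normal with variance $L$, so its square has variance $2L^2$. By \eqref{eq:second} with $p$ in place of $m$,
\[
V=2E\big(L(A(S))^2\big)=\frac{2\sigma^4(p-1)(p-3)}{(p-n-1)(p-n-3)} .
\]
So \eqref{eq:lsk} is necessary by \eqref{eq:minimax}. It is sufficient because the procedure that attains \eqref{eq:minimax} has expected risk $\sigma^2(1+n/(m-n-1))\le R$.

Finally, in the stated regime, let $(m-p)/k\to\alpha\ge0$. The right side of \eqref{eq:lsk} divided by $k$ tends to $(16/27+\alpha)^3/(2(16/27)^2)$. This increases with $\alpha$ and equals $1$ at $\alpha=8/27$.
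\end{proof}

\section{Computational Examples}

By Lemma~\ref{lem:kstar}, each value of $k^*$ is a single ratio of binomial coefficients. Table~\ref{tab:values} evaluates it for four common splits of $1000$ points. No simulation is involved. In every row the second formula of Corollary~\ref{cor:asym}, with $\kappa=k/p$, is within two points of $m^*$. The simpler bound $p+k/e$ is close when the test fraction is small.

\begin{table}[ht]
\centering
\begin{tabular}{cc|ccc|cc}
$p$&$k$&$m^*$&$k^*(m^*-1,p)$&$k^*(m^*,p)$&$p\max_r(r\kappa)^{1/r}$&$p+k/e$\\ \hline
900&100&939&99.8&102.5&937.5&936.8\\
800&200&878&198.6&201.1&877.1&873.6\\
700&300&820&298.1&300.3&819.3&810.4\\
500&500&722&498.7&500.7&721.1&683.9
\end{tabular}
\caption{The least number of points $m^*$ on which a $(p,k)$ split can always be replaced.}
\label{tab:values}
\end{table}

\section{Discussion}

Theorem~\ref{thm:main} gives the exact limit on reusing the same data to train a predictor and to measure its error. When the test fraction is small, reuse can save a fraction $1-1/e$ of the test set, and no procedure saves more for every learner. Averaging over all splits is thus optimal among all procedures at every sample size. This is a worst-case statement, and a particular learner may need much less. Still, Theorem~\ref{thm:ls} shows that least squares near the interpolation threshold already needs about $0.296k$ extra points, against the worst case of about $0.368k$.

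The learner in Theorem~\ref{thm:binary}(a) sometimes predicts with a coin, which the test set scores as half an error. For deterministic binary classifiers, part (b) gives the right order of the cost but not its constant, and we do not know whether that constant is also $1/e$. It would also be useful to have the analogue of \eqref{eq:lsk} for other standard models.

\end{document}
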